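\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Err}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Combining Penalties in Wavelet Quantile Regression with Multiple Functional Predictors: Exact Worst-Case Prediction Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse group lasso for quantile regression on several curves regularizes the wavelet coefficients of the slopes in three ways: by truncation, by a lasso penalty and by a group lasso penalty. We ask which slopes benefit from the combination when the curves are only known to be bounded in $L^2$. Up to constants and a parametric term, none do. For every slope we find the order of the worst-case prediction error under oracle tuning, and it is that of the best of the three used alone. The same holds for any monotone combination of finitely many penalties from a broad family. On particular designs, in contrast, the combination can gain a factor $\sqrt n$. Joining the three regularizers by infimal convolution instead of adding them gives a second-order cone program that is adaptively minimax, with no logarithmic loss, over every bounded convex class with the usual wavelet symmetries. The sparse group lasso misses the minimax rate on every Sobolev ball.
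\end{abstract}

\noindent{\it Keywords:} Functional data analysis; Sparse group lasso; Composite quantile regression; Infimal convolution; Prediction error bound; Minimax rate

\section{Introduction}

Functional linear quantile regression describes the conditional quantiles of a scalar response through linear functionals of observed curves (Kato, 2012). With $m$ curves $x_1,\dots,x_m$ and slopes common to all quantile levels, the model is
\begin{equation}\label{model}
Q_\tau(y\mid x_1,\dots,x_m)=\alpha_\tau+\sum_{l=1}^m\int_0^1x_l(t)\beta_l(t)\,dt .
\end{equation}
Yu, Zhang, Mizera, Jiang and Kong (2017) keep $N$ wavelet coefficients of each slope and minimize a composite quantile loss (Zou and Yuan, 2008) plus a sparse group lasso penalty (Simon et al., 2013). They motivate the two parts of the penalty by two properties of the slopes: few curves matter, and each has few large coefficients. In their simulations the combination generally predicts better than either part, including under their ``gold standard'' tuning.

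This raises a question. \emph{For which slopes does the combination have a better guarantee than its best ingredient?} The bound $N/n+N^{-2d}$ stated by Yu et al.\ for slopes of smoothness $d$ does not involve the penalty, so it cannot answer this. It also rests on two conditions that conflict as $N\to\infty$. Their (A2) bounds every eigenvalue of the Gram matrix below by $c_1>0$, and their (A3) bounds its trace by $M^2$, so that $c_1mN\le M^2$. Roche (2019) notes a related failure of restricted eigenvalue conditions in infinite dimensions. We therefore assume that the curves are bounded and impose no eigenvalue condition.

Earlier work points in both directions. For well-conditioned designs, the sparse group lasso attains the optimal rates for doubly sparse vectors, which can improve on those of both parts (Cai, Zhang and Zhou, 2022). For noiseless recovery from random measurements, Oymak et al.\ (2015) showed that a combination of norms needs a number of measurements at least of the order of the smallest of their lower bounds for the individual norms; see also Kliesch, Szarek and Jung (2019). This is the closest precedent, and we borrow its Pareto viewpoint. For the sparse group lasso, however, it only gives a lower bound of the order of the number of nonzero coefficients, as Cai et al.\ point out. In functional regression, optimal prediction rates are known over Sobolev and other Hilbert balls under eigenvalue decay and moment conditions (Crambes, Kneip and Sarda, 2009; Cai and Yuan, 2012; Mostafaiy, 2026). To our knowledge, the error of an optimally tuned combination of penalties has not been determined for an arbitrary slope.

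This paper makes four contributions. First, for every slope we give matching upper and lower bounds, up to a term $m/n$, on the worst-case error of any monotone combination of admissible penalties. The combination is no better than its best member, even when it is chosen with knowledge of the data and the truth. Second, we determine the minimax rate over every symmetric convex class of slopes, up to the same term, and attain all these rates with one estimator. It uses the same three regularizers, but splits the slope among them. Third, we compute the best rate of the sparse group lasso on Sobolev balls. Fourth, we exhibit a design on which the sparse group lasso has error $1/n$ while both of its parts have error at least of order $n^{-1/2}$. Any gain in rate from combining thus requires an assumption on the curves.

Section 2 defines the estimators and Section 3 states the general results. Section 4 treats computation and tuning. Section 5 contains the two examples, Section 6 discusses limitations, and the Appendix gives the proofs.

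\section{Wavelet-based Penalties}

We first fix notation for wavelet coefficients, and then describe two ways of combining regularizers.

\subsection{Wavelet Coefficients and Their Symmetries}

Order an orthonormal wavelet basis of $L^2[0,1]$ from coarse to fine, and call the index sets $\{1\},\{2\},\{3,4\},\{5,\dots,8\},\dots$ the \emph{levels}. The coefficients of the slopes form a vector $\theta=(\bm b_1,\dots,\bm b_m)$ in $H=(\ell^2)^m$, with \emph{blocks} $\bm b_l$ and entries $\theta_{lj}$. Those of the curves form $v=(\bm c_1,\dots,\bm c_m)$. The sum in (\ref{model}) is then $\ip v\theta$. Write
\[
\|\theta\|_1=\sum_{l,j}|\theta_{lj}|,\quad \|\theta\|_G=\sum_l\|\bm b_l\|_2,\quad \|v\|_{G^*}=\max_l\|\bm c_l\|_2,\quad B=\{\theta:\|\theta\|_G\le1\}.
\]
The resolution $N(\theta)\in[0,\infty]$ is the least $N$ such that $\theta_{lj}=0$ whenever $j>N$. The letter $D$ always denotes a power of two, $D\ge1$. The vector $\mathbf 1_D\in H$ has entries $1$ for $j\le D$ and $0$ otherwise.

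A \emph{symmetric class} is a convex subset of $H$ that is preserved by
\begin{itemize}
\item multiplying the entries by arbitrary numbers in $[-1,1]$;
\item permuting the entries within a level of a block;
\item permuting the blocks.
\end{itemize}
Examples are sparse group lasso balls, balls of Besov sequence norms with $p,q\ge1$, and their intersections and sums.

A penalty $P:H\to[0,\infty]$ is \emph{admissible} if
\begin{itemize}
\item it is convex, positively homogeneous and lower semicontinuous, with $0<P(\mathbf 1_D)<\infty$ for all $D$;
\item its sublevel sets are symmetric classes;
\item it does not increase under \emph{merging}, that is, on replacing $(\theta_{lj},\theta_{lj'})$ with $j<j'$ by $((\theta_{lj}^2+\theta_{lj'}^2)^{1/2},0)$.
\end{itemize}
The last property says that $P$ prefers fewer and coarser coefficients. If $1\le p\le2$ and the weights $a_j>0$ are nondecreasing and constant on levels, then both $\sum_l(\sum_ja_j|\theta_{lj}|^p)^{1/p}$ and $(\sum_{l,j}a_j|\theta_{lj}|^p)^{1/p}$ are admissible. This covers the lasso, the group lasso, the scale-weighted lasso, and the ridge and Sobolev norms.

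To put penalties on a common scale, set
\begin{equation}\label{calib}
P_D(\theta)=m\sqrt{D/n}\;P(\theta)/P(\mathbf 1_D).
\end{equation}
This equals $\|\theta\|_1/\sqrt{nD}$ for the lasso and $\|\theta\|_G/\sqrt n$ for the group lasso.

\subsection{Model Estimation}

We observe $n$ independent copies of $(v,y)$, where $y=\ip v{\theta^*}+\varepsilon$ and the intercept is absorbed into $\varepsilon$. The law of $v$ is the \emph{design}. We omit the unpenalized scalar covariates of Yu et al. Fix $0<\tau_1<\dots<\tau_K<1$, where $K=1$ is allowed, and let $q=(q_1,\dots,q_K)$ be the corresponding quantiles of $\varepsilon$. With $\rho_\tau(x)=x(\tau-\mathbf 1\{x<0\})$, the loss and the prediction error are
\begin{align*}
L_n(\alpha,\theta)&=\frac1{nK}\sum_{k=1}^K\sum_{i=1}^n\rho_{\tau_k}\bigl(y_i-\alpha_k-\ip{v_i}\theta\bigr),\\
\Err(\alpha,\theta)&=\frac1K\sum_{k=1}^KE_v\bigl(\alpha_k-q_k+\ip v{\theta-\theta^*}\bigr)^2 .
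\end{align*}

Let $P_1,\dots,P_S$ be admissible, with $P_1=\|\cdot\|_G$. A \emph{combined estimator} is any minimizer, with finite value, of
\begin{equation}\label{comb}
L_n(\alpha,\theta)+\Phi\bigl(N(\theta),P_1(\theta),\dots,P_S(\theta)\bigr),
\end{equation}
where $\Phi$ takes values in $[0,\infty]$ and is nondecreasing in each argument. The function $\Phi$ need not be convex, and it may depend on the data, the design and $\theta^*$. The sparse group lasso is the case $P_2=\|\cdot\|_1$ with $\Phi=\lambda_1\|\theta\|_1+\lambda_2\|\theta\|_G$ if $N(\theta)\le N$ and $\Phi=\infty$ otherwise. Every rule for choosing $(N,\lambda_1,\lambda_2)$ is included.

In (\ref{comb}) each regularizer sees the whole slope. The alternative is to charge each of them for only a part of it. Define the infimal convolution
\begin{equation}\label{J}
J_D(\theta)=\inf\bigl\{D^{-1/2}\|\theta'\|_1+\|\theta''\|_G:\ N(\theta-\theta'-\theta'')\le D\bigr\}
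\end{equation}
and the \emph{split estimator}
\begin{equation}\label{split}
(\hat\alpha_D,\hat\theta_D)\in\mathop{\arg\min}_{\mathbb R^K\times B}\ L_n(\alpha,\theta)+\Lambda J_D(\theta)/\sqrt n .
\end{equation}
Here $\Lambda$ is a numerical constant, fixed in the Appendix and not optimized. Splitting a parameter between penalties is the idea of the dirty model (Jalali et al., 2010) and of lava (Chernozhukov, Hansen and Liao, 2017). Estimator (\ref{split}) is a grouped form of lava with unpenalized coarse levels.

\section{Asymptotics}

We use three conditions.
\begin{enumerate}
\item[] {\bf A1.} The error $\varepsilon$ is independent of $v$. It has a density $f\le f_1$, with $f\ge f_0>0$ on each interval $[q_k-1,q_k+1]$.
\item[] {\bf A2.} Almost surely $\|x_l\|_{L^2}\le1$ for all $l$; equivalently, $\|v\|_{G^*}\le1$.
\item[] {\bf A3.} $\theta^*\in B$.
\end{enumerate}
Condition (A1) requires no moments and allows Cauchy errors. Condition (A2) allows any dependence within and between curves, and from now on a design means a law satisfying it. Condition (A3) fixes the scale of the slopes and requires neither smoothness nor sparsity.

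Fix $\delta\in(0,1)$. The positive constants $c$ and $C$ depend only on $\delta$, $S$, $f_0$, $f_1$ and the quantile levels, and may change from line to line. In particular, they do not depend on $m$, $n$, $\theta^*$ or the design. We assume throughout that $n\ge C$.

Let $P_{s,D}$ be the scaling (\ref{calib}) of $P_s$. To treat truncation in the same way, let $P_{0,D}(\theta)$ be $0$ if $N(\theta)\le D$ and $\infty$ otherwise. Define
\[
r_s(\theta^*)=\min_D\Bigl\{\frac{mD}n+\inf_{\theta\in H}\bigl(\|\theta-\theta^*\|_G^2+P_{s,D}(\theta)\bigr)\Bigr\},\qquad r(\theta^*)=\min_{0\le s\le S}r_s(\theta^*).
\]

\begin{thm}\label{main}
Assume (A1)--(A3).

(a) Let $0\le s\le S$, and let $D$ attain the minimum in $r_s(\theta^*)$. For every design, with probability at least $1-\delta$, every minimizer of $L_n+\Lambda P_{s,D}$ over $\mathbb R^K\times B$ satisfies $\Err\le Cr_s(\theta^*)$.

(b) If $r(\theta^*)\ge Cm/n$, there is a design for which, with probability at least $1-\delta$, all combined estimators simultaneously satisfy $\Err\ge c\,r(\theta^*)$.
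\end{thm}

Thus $r(\theta^*)$ is the worst-case error of the best combination, up to constants and the term $m/n$, and a single regularizer attains it. The restriction to $B$ in (a) is not tuned; it keeps the fitted values bounded.

For the sparse group lasso, let $\theta^*_{>D}$ be the part of $\theta^*$ with $j>D$. Then $r(\theta^*)$ is the smallest of
\begin{align}
r_0&=\min_D\bigl\{mD/n+\|\theta^*_{>D}\|_G^2\bigr\}&&\text{(truncation)},\notag\\
r_1&\asymp m/n+\|\theta^*\|_G/\sqrt n&&\text{(group lasso)},\label{three}\\
r_2&\asymp m/n+\inf_\theta\bigl\{\|\theta-\theta^*\|_G^2+(m\|\theta\|_1^2/n^2)^{1/3}\bigr\}&&\text{(lasso)}.\notag
\end{align}
The second line follows by minimizing over $\theta$, and the third by minimizing over $D$. The theorem applies in particular to slopes with few active curves and few nonzero coefficients in each.

The proof of (b) constructs a slope, fitted to noise alone, that beats every accurate slope in loss, in resolution and in each penalty. Designs that defeat all tunings of a separable penalty appear in Zhang, Wainwright and Jordan (2017), and lower bounds based on fitted noise appear in Bellec (2018). In (a), the lasso parameter is of order $(nD)^{-1/2}$, which can be far below the usual noise level. That correlation permits such small parameters was shown through entropy bounds by van de Geer and Lederer (2013). Our argument uses the Gaussian correlation inequality instead.

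For the split estimator, put
\[
r_J(\theta)=\min_D\Bigl\{\frac{mD}n+\frac{J_D(\theta)}{\sqrt n}\Bigr\},\qquad r_J(\Theta)=\sup_{\theta\in\Theta}r_J(\theta).
\]
Let $\hat D$ be chosen on $n$ further observations by rule (\ref{valid}) below.

\begin{thm}\label{minimax}
Assume (A1)--(A3).

(a) For every design, $\Err(\hat\alpha_{\hat D},\hat\theta_{\hat D})\le Cr_J(\theta^*)$ with probability at least $1-\delta$.

(b) Let $\varepsilon\sim N(0,1)$, and let $\Theta\subset B$ be a symmetric class with $r_J(\Theta)\ge Cm/n$. There is a design for which every estimator based on $2n$ observations satisfies
\[
\sup_{\theta^*\in\Theta}\Pr\{\Err\ge c\,r_J(\Theta)\}\ge1/2 .
\]
\end{thm}

The split estimator uses no knowledge of $\Theta$ or of the design. It is therefore minimax over all symmetric classes in $B$ at once, up to a common constant and the term $m/n$. Its bound is also never worse in order than that of any admissible combination. Indeed, Lemma \ref{compare} and the inequality $J_D(\theta^*)\le J_D(\theta)+\|\theta-\theta^*\|_G$ give $r_J(\theta^*)\le Cr(\theta^*)$.

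\section{Implementations}

\subsection{A Second-Order Cone Program}

When $N$ coefficients of each curve are available, problem (\ref{split}) becomes
\begin{align*}
\min\quad&\frac1{nK}\sum_{k,i}\bigl\{\tau_ke_{ki}^++(1-\tau_k)e_{ki}^-\bigr\}+\frac{\Lambda}{\sqrt{nD}}\sum_{l,j}p_{lj}+\frac\Lambda{\sqrt n}\sum_lz_l\\
\text{subject to}\quad&y_i-\alpha_k-\ip{v_i}\theta=e_{ki}^+-e_{ki}^-,\qquad e_{ki}^\pm\ge0,\\
&\theta_{lj}=\theta'_{lj}+\theta''_{lj}\ \ (D<j\le N),\qquad -p_{lj}\le\theta'_{lj}\le p_{lj},\\
&\|\bm b_l''\|_2\le z_l,\qquad\|\bm b_l\|_2\le w_l,\qquad\textstyle\sum_lw_l\le1 .
\end{align*}
Its size is of the same order as that of the cone program of Yu et al. By Proposition \ref{oracle}, using only $N$ coefficients adds at most $C\|\theta^*_{>N}\|_G^2$ to the error bound. No upper bound on $N/n$ is needed.

\subsection{Selection of the Tuning Parameter}

Only $D$ has to be selected. With $L_n'$ the loss on an independent validation sample of size $n$, take
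\begin{equation}\label{valid}
\hat D\in\mathop{\arg\min}_{D\le n}\ L_n'(\hat\alpha_D,\hat\theta_D)+D/n .
\end{equation}
This requires at most $1+\log_2n$ fits.

\section{Examples}

We compare the methods analytically in two settings.

\subsection{Sobolev Slopes}

Fix $m$ and $d>0$, and consider the Sobolev ball
\[
\Theta_d=\Bigl\{\theta:\ \sum_l\Bigl(\sum_j2^{2d\lceil\log_2j\rceil}\theta_{lj}^2\Bigr)^{1/2}\le1\Bigr\}.
\]

\begin{cor}\label{sobolev}
With constants depending on $m$ and $d$, the minimax rate is $r_J(\Theta_d)\asymp n^{-(2d+1)/(2d+2)}$. The worst-case rate of the sparse group lasso with the best $(N,\lambda_1,\lambda_2)$ is
\[
\sup_{\theta\in\Theta_d}r(\theta)\asymp
\begin{cases}
n^{-1/2},&0<d\le1/4\quad\text{(group lasso)},\\
n^{-4d/(4d+1)},&1/4<d<1/2\quad\text{(lasso)},\\
n^{-2/3}(\log n)^{1/3},&d=1/2\quad\text{(lasso)},\\
n^{-2/3},&1/2<d\le1\quad\text{(lasso)},\\
n^{-2d/(2d+1)},&d>1\quad\text{(truncation)}.
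\end{cases}
\]
The regularizer named in each line attains the rate alone, on $B$.
\end{cor}

The sparse group lasso thus misses the minimax rate by a power of $n$ for every $d\ne1/2$, and by $(\log n)^{1/3}$ at $d=1/2$. The last line is the expression $N/n+N^{-2d}$ of Yu et al.\ at its best $N$. For $d\ge1$ it is the exact worst-case prediction rate of their estimator, and the two penalties do not improve it. The minimax exponent agrees with that of Crambes et al.\ (2009) when their eigenvalue decay parameter is set to zero. Their optimal out-of-sample bound requires faster decay.

\subsection{A Design That Rewards Combining}

The worst case over designs is essential in Theorem \ref{main}.

\begin{thm}\label{gain}
Assume (A1) and let $m=4$. There are $\theta^*\in B$, a design and numbers $\lambda_1,\lambda_2$ such that, with probability at least $1-\delta$, both of the following hold.

(a) Every minimizer of $L_n+\lambda_1\|\theta\|_1+\lambda_2\|\theta\|_G$ over $\mathbb R^K\times B$ has $\Err\le C/n$.

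(b) Every combined estimator whose $\Phi$ depends only on $(N(\theta),\|\theta\|_1)$, or only on $(N(\theta),\|\theta\|_G)$, has $\Err\ge c/\sqrt n$. This remains true if it is computed over $B$.
\end{thm}

These rates are the two extremes. The rate $1/n$ is parametric, and by (\ref{three}) the group lasso achieves $n^{-1/2}$ on every design when $m$ is fixed.

\section{Discussion}

When the curves are only known to be bounded, adding penalties gives the guarantee of the best one, and splitting the slope among them gives the minimax guarantee. This does not conflict with the simulations of Yu et al., which concern one design and in which constant factors matter.

Some limits should be noted. The least favorable design depends on $n$ and on the slope. The lower bounds apply above the level $m/n$, so they are informative for $m$ up to order $\sqrt n$, and we have not determined the logarithmic factors that appear for more curves. Theorem \ref{minimax}(b) does not cover nonconvex classes, such as those with a fixed number of active curves. We work with exact wavelet coefficients and do not study quadrature error. Finally, the results concern prediction, and the split estimator is not designed to select curves.

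\section{Appendix}

A statement proved with probability $1-j\delta$, for a numerical constant $j$, gives the claimed one after rescaling $\delta$. For symmetrization, contraction, Gaussian concentration and the inequalities of Bernstein and Bousquet, see Boucheron, Lugosi and Massart (2013).

The dual ball of an infimal convolution is the intersection of the dual balls. Hence
\begin{equation}\label{dual}
J_D(\theta)=\max_{w\in W_D}\ip w\theta,\quad W_D=\bigl\{w:\ w_{lj}=0\ (j\le D),\ |w_{lj}|\le D^{-1/2},\ \|w\|_{G^*}\le1\bigr\}.
\end{equation}
In particular $J_D(\theta)=\sum_l|\bm b_l|_D$, where $|\cdot|_D$ is the same seminorm for one block.

\subsection{Geometry of Symmetric Classes}

The grouping of small entries in the first lemma follows Montgomery-Smith (1990). Symmetry lets us handle the large entries as well.

\begin{lem}\label{blocks}
Let $\Theta$ be a symmetric class, $mD\ge16$ and $\kappa>0$. Suppose that $J_D(\theta)\ge m\kappa$ for some $\theta\in\Theta$. Then there are $\tilde\theta\in\Theta$, a vector $w$ with $\|w\|_{G^*}\le1$, and at least $mD/32$ disjoint finite index sets $A_i$ such that
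\[
\sum_{(l,j)\in A_i}w_{lj}\tilde\theta_{lj}\ge\kappa/D\quad\text{for every }i.
\]
\end{lem}

\begin{proof}
We may assume $\theta\ge0$. Put $\kappa_l=|\bm b_l|_D$. We first arrange that
\begin{equation}\label{flat}
\max_l\kappa_l\le\kappa,\qquad\sum_l\kappa_l\ge m\kappa/4 .
\end{equation}
If the blocks with $\kappa_l\le\kappa$ contribute at least $m\kappa/2$, delete the others. Otherwise $\sum_l\lfloor\kappa_l/\kappa\rfloor\ge m/4$, and we choose integers $0\le k_l\le\kappa_l/\kappa$ with sum $\lceil m/4\rceil$. Delete the blocks with $k_l=0$, and assign to the others disjoint sets of $k_l$ block positions. Move each block to a uniformly random position in its set and take the expectation. The result lies in $\Theta$ and has $\lceil m/4\rceil$ blocks of the form $\bm b_l/k_l$, each of seminorm at least $\kappa$. Shrinking them gives (\ref{flat}).

Now let $w\ge0$ attain (\ref{dual}), and put $p_{lj}=Dw_{lj}\theta_{lj}/\kappa$. Then $\sum_jp_{lj}\le D$ for each $l$, and $\sum_{l,j}p_{lj}\ge mD/4$.

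Suppose that the terms with $p_{lj}<1$ sum to at least $mD/8$. Run through them, closing a set as soon as its sum reaches $1$. Each closed set has sum less than $2$, and the remaining terms sum to at most $1$. This gives at least $mD/16-1/2\ge mD/32$ sets, as required.

Otherwise the integers $k_{lj}=\lfloor p_{lj}\rfloor$ sum to at least $mD/16$, and to at most $D$ in each block. If $k_{lj}\ge1$ then $j>D$, so the level of $j$ has at least $D$ positions. Delete the entries with $k_{lj}=0$. By the same averaging as before, spread each other entry evenly over $k_{lj}$ positions of its own level, using disjoint sets. Each new entry is at least $\theta_{lj}/p_{lj}=\kappa/(Dw_{lj})\ge\kappa/\sqrt D$. Take these positions as singletons $A_i$, and replace $w$ by $D^{-1/2}$ on them and $0$ elsewhere.
\end{proof}

\begin{lem}\label{compare}
Every admissible $P$ satisfies $J_{64D}(\theta)/\sqrt n\le64P_D(\theta)$.
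\end{lem}

\begin{proof}
Assume $P(\theta)<\infty$ and put $\kappa_l=|\bm b_l|_{64D}$. We claim that $P$ does not increase if block $l$ is replaced by the vector equal to $\kappa_l/(64\sqrt D)$ for $j\le D$ and to $0$ otherwise. This is clear if $\kappa_l=0$.

If $\kappa_l>0$, note that the replacements of $\bm b_l$ that do not increase $P$ form a symmetric class for one block. Apply Lemma \ref{blocks} to it, with one block and with $64D$ in place of $D$. We obtain $2D$ sets, each with sum at least $\kappa_l/(64D)$. On at least $D$ of them the squared norm of $w$ is at most $1/D$. On each of these, the new block has Euclidean norm at least $\kappa_l/(64\sqrt D)$ by the Cauchy--Schwarz inequality. Keep $D$ such sets, delete all other entries, and merge each set into its first index. Move the resulting entries, in increasing order, to positions $1,\dots,D$ by merging with zeros. Shrinking them proves the claim.

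Do this for each block in turn, and then average over permutations of the blocks. We get
\[
P(\theta)\ge\frac{J_{64D}(\theta)}{64m\sqrt D}\,P(\mathbf 1_D),
\]
which is the assertion.
\end{proof}

\subsection{An Oracle Inequality}

We use the Gaussian correlation inequality (Royen, 2014): the centered Gaussian measure of an intersection of closed convex sets symmetric about the origin is at least the product of their measures. Its use for slabs below is familiar from discrepancy theory (Giannopoulos, 1997). Write $\|F\|_n^2=n^{-1}\sum_iF(v_i)^2$.

\begin{lem}\label{width}
Fix $v_1,\dots,v_n$ with $\|v_i\|_{G^*}\le1$, and let $g\sim N(0,I_n)$. There is a random variable $U\ge0$ with $EU^2\le6mD$ such that, for all functions $F=a+\ip\cdot h$,
\[
\Bigl|n^{-1/2}\sum_ig_iF(v_i)\Bigr|\le U\|F\|_n+2J_D(h).
\]
\end{lem}

\begin{proof}
For $x\in\mathbb R^n$ let $Y(x)=n^{-1/2}\sum_ix_iv_i$. Put
\[
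\mathcal K=\Bigl\{x:\ \sum_ix_i=0,\ Y(x)\in2W_D\Bigr\},\qquad U=\operatorname{dist}(g,\mathcal K).
\]
The inequality follows from (\ref{dual}) and Cauchy--Schwarz, on comparing $g$ with its nearest point in $\mathcal K$.

Let $s_{lj}^2=n^{-1}\sum_i(v_i)_{lj}^2$, so that $\sum_js_{lj}^2\le1$. Let $V$ be the subspace on which $\sum_ix_i=0$ and $Y_{lj}(x)=0$ whenever $j\le D$ or $s_{lj}^2>1/D$. Its codimension is at most $2mD+1$. Let $g_V$ be the projection of $g$ on $V$. For the remaining pairs $(l,j)$, and for each block $Y_l$, Markov's inequality gives
\[
\Pr\{|Y_{lj}(g_V)|>2/\sqrt D\}\le Ds_{lj}^2/4\le1/4,\qquad\Pr\{\|Y_l(g_V)\|_2>2\}\le1/4 .
\]
Since $1-x\ge e^{-2x}$ on $[0,1/4]$, the correlation inequality yields
\[
\Pr\{g_V\in\mathcal K\}\ge e^{-m(D+1)/2}\ge e^{-mD}.
\]
The variable $U_V=\operatorname{dist}(g_V,\mathcal K\cap V)$ is a $1$-Lipschitz function of $g$. Hence $\operatorname{Var}U_V\le1$ and $\Pr\{U_V=0\}\le\exp\{-(EU_V)^2/2\}$, so that $EU_V^2\le2mD+1$. Finally $U^2\le\|g-g_V\|_2^2+U_V^2$, whence $EU^2\le4mD+2$.
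\end{proof}

Let $R(\alpha,\theta)=E\{L_n(\alpha,\theta)-L_n(q,\theta^*)\}$ and $\mathcal C=\prod_k[q_k-3,q_k+3]\times B$. The function $x\mapsto E\{\rho_{\tau_k}(\varepsilon-q_k-x)-\rho_{\tau_k}(\varepsilon-q_k)\}$ vanishes at $0$ with its derivative, and has second derivative $f(q_k+x)$. For $|x|\le5$ it therefore lies between $f_0x^2/10$ and $f_1x^2/2$. Thus
\begin{equation}\label{curv}
c\,\Err\le R\le C\Err\quad\text{on }\mathcal C.
\end{equation}
Let $\Omega_0$ be the event that, for every $k$, the empirical distribution function of the errors is below $\tau_k$ at $q_k-1$ and above $\tau_k$ at $q_k+1$. By Hoeffding's inequality, $\Pr(\Omega_0)\ge1-2Ke^{-2nf_0^2}\ge1-\delta$. In any penalized fit over $\mathbb R^K\times B$, the intercept $\hat\alpha_k$ is a sample $\tau_k$-quantile of numbers within $2$ of the $\varepsilon_i$. So on $\Omega_0$ every such fit lies in $\mathcal C$.

Set $\Lambda_0=400$ and $\Lambda=64\Lambda_0$. The localization by convexity in the next proof is standard (van de Geer, 2008).

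\begin{prop}\label{oracle}
Let $Q:H\to[0,\infty]$ be convex and lower semicontinuous, with $Q(0)=0$ and $Q\ge\Lambda_0J_D/\sqrt n$. With probability at least $1-2\delta$, every minimizer of $L_n+Q$ over $\mathbb R^K\times B$ satisfies
\[
\Err\le C\Bigl\{\frac{mD}n+\inf_{\theta\in H}\bigl(\|\theta-\theta^*\|_G^2+Q(\theta)\bigr)\Bigr\}.
\]
\end{prop}

\begin{proof}
Minimizers exist because $B$ is weakly compact. Rescaling a point outside $B$ to the boundary of $B$ does not increase $Q$ and at most doubles its distance to $\theta^*$. It therefore suffices to compare with a fixed $\bar\theta\in B$ with $Q(\bar\theta)<\infty$. Put
\[
\Psi=R+Q,\qquad\varrho=C_1\{mD/n+\|\bar\theta-\theta^*\|_G^2+Q(\bar\theta)\}.
\]
For large $C_1$ we have $\Psi(q,\bar\theta)\le\varrho/2$. Let $Z$ be the supremum, over $\mathcal C\cap\{\Psi\le\varrho\}$, of the absolute deviation of $L_n(\alpha,\theta)-L_n(q,\bar\theta)$ from its mean.

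Let $\mathcal F$ consist of the functions $F=\alpha_k-q_k+\ip\cdot{\theta-\bar\theta}$ arising from this set, for all $k$. They satisfy $|F|\le5$ and, by (\ref{curv}), $EF^2\le C\varrho$. Moreover $J_D(\theta-\bar\theta)\le2\varrho\sqrt n/\Lambda_0$. With independent random signs $\sigma_i$, let
\[
T=E\sup_{\mathcal F}\Bigl|n^{-1}\sum_i\sigma_iF(v_i)\Bigr| .
\]
Symmetrization and contraction give $EZ\le4T$ and $E\sup_{\mathcal F}\|F\|_n^2\le C\varrho+40T$. Replacing signs by Gaussians and applying Lemma \ref{width} conditionally on the $v_i$, we get
\[
T\le\sqrt{\pi/2}\,\Bigl\{\sqrt{6mD/n}\,(C\varrho+40T)^{1/2}+4\varrho/\Lambda_0\Bigr\}.
\]
Hence $T\le C\sqrt{mD\varrho/n}+CmD/n+11\varrho/\Lambda_0$.

The summands in $Z$ are bounded and have variance at most $C\varrho$. By Bousquet's inequality, with probability at least $1-\delta$,
\[
Z\le2EZ+C\sqrt{\varrho/n}+C/n\le C\sqrt{mD\varrho/n}+CmD/n+0.22\varrho<\varrho/2,
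\]
provided that $C_1$ is large.

Suppose that this event and $\Omega_0$ hold, and that a minimizer has $\Psi>\varrho$. The segment joining it to $(q,\bar\theta)$ contains a point with $\Psi=\varrho$. By convexity, $L_n+Q$ is no larger there than at $(q,\bar\theta)$. This gives $\varrho\le\Psi(q,\bar\theta)+Z<\varrho$, a contradiction. So $R\le\varrho$ at every minimizer, and (\ref{curv}) completes the proof.
\end{proof}

\subsection{Fitting the Noise}

Let $\xi_1,\dots,\xi_n$ be independent and uniform on $\{\pm1\}^{S'+M}$, independent of the errors. For $z=(z',z'')\in\mathbb R^{S'}\times\mathbb R^M$ put
\[
\Gamma(\alpha,z)=\frac1{nK}\sum_{k,i}\rho_{\tau_k}\bigl(\varepsilon_i-\alpha_k-\ip{\xi_i}z\bigr).
\]

\begin{lem}\label{noise}
Given $S'$ and $t_0>0$, there are constants $t\in(0,t_0]$, $\eta\in(0,1]$ and $M_0$ with the following property. If $M_0\le M\le\sqrt n$, there is a random $\sigma\in\{-1,0,1\}^M$, with $E\sigma_p\sigma_{p'}=0$ for $p\ne p'$, such that with probability at least $1-3\delta$,
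\[
\Gamma\bigl(q,(\tilde z,t\sigma/\sqrt n)\bigr)<\Gamma(\alpha,z)
\]
for all $\tilde z\in\mathbb R^{S'}$ with $\|\tilde z\|_2^2\le\eta M/n$ and all $(\alpha,z)$ with $K^{-1}\|\alpha-q\|_2^2+\|z\|_2^2\le\eta M/n$.
\end{lem}

\begin{proof}
Take $M_0\ge S'$. Put $\psi_{ik}=\tau_k-\mathbf 1\{\varepsilon_i<q_k\}$, $\bar\psi_i=K^{-1}\sum_k\psi_{ik}$ and $\nu_k=n^{-1}\sum_i\psi_{ik}$. Let $\zeta=(\zeta',\zeta'')=n^{-1}\sum_i\bar\psi_i\xi_i$ and $\sigma=\operatorname{sign}(\zeta'')$. Given the errors, the coordinates of $\zeta$ are independent and symmetric, so $E\sigma_p\sigma_{p'}=0$.

We have
\begin{equation}\label{expand}
\Gamma(\alpha,z)-\Gamma(q,0)=-\frac1K\sum_k\nu_k(\alpha_k-q_k)-\ip\zeta z+\operatorname{Rem}(\alpha,z).
\end{equation}
Here $\operatorname{Rem}$ is the average over $i,k$ of $\chi(\varepsilon_i-q_k,\ \alpha_k-q_k+\ip{\xi_i}z)$, where $\chi(e,x)$ equals $(x-e)_+$ for $e\ge0$ and $(e-x)_+$ for $e<0$. In particular $\operatorname{Rem}\ge0$. Each of the next three bounds holds with probability at least $1-\delta$, with constants independent of $t\le1$.

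(i) $K^{-1}\|\nu\|_2^2+\|\zeta\|_2^2\le CM/n$. This is Markov's inequality.

(ii) $\|\zeta''\|_1\ge cM/\sqrt n$. Indeed, $\bar\psi_i\ge\tau_1$ when $\varepsilon_i>q_K$, so $n^{-1}\sum_i\bar\psi_i^2\ge c$ with probability at least $1-\delta/2$ once $M_0$ is large. Given such errors, $\|\zeta''\|_1$ has mean at least $cM/\sqrt n$ by Khintchine's inequality, and variance at most $M/n$. Chebyshev's inequality gives the bound for large $M_0$.

(iii) $\sup\{\operatorname{Rem}(q,z):\|z\|_2\le2t\sqrt{M/n}\}\le Ct^{3/2}M/n$. For such $z$ we have $|\ip{\xi_i}z|\le3t$, because $M\le\sqrt n$. So only terms with $|\varepsilon_i-q_k|\le3t$ contribute, and this event has probability at most $6f_1t$. The function $\chi(e,\cdot)$ is $1$-Lipschitz and vanishes at $0$, and $E\operatorname{Rem}(q,z)\le f_1\|z\|_2^2/2$. By symmetrization and contraction, the mean of the supremum is at most
\[
2f_1t^2M/n+8t\sqrt{M/n}\,\sqrt{12f_1tM/n}.
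\]
Markov's inequality gives the bound.

Let $\eta\le t^2$. By (i), the right side of (\ref{expand}) is at least $-C\sqrt\eta M/n$ at every allowed $(\alpha,z)$. By (i)--(iii), at $(q,(\tilde z,t\sigma/\sqrt n))$ it is at most $(-ct+Ct^{3/2}+C\sqrt\eta)M/n$. Choose $t$ small, and then $\eta$ small.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
(a) Apply Proposition \ref{oracle} to $Q=\Lambda P_{s,D}$. For $s\ge1$ its hypothesis holds with $64D$ in place of $D$, by Lemma \ref{compare}. For $s=0$ it holds because $J_D(\theta)=0$ when $N(\theta)\le D$.

(b) Write $r=r(\theta^*)$. Choose $D$ so that $\Delta=mD/n$ lies in $(r/4,r/2]$, and put $M=mD/2$. The hypothesis $r\ge Cm/n$ lets us assume that $D\ge2$ and that $M$ exceeds any given constant. Also $2\Delta\le r_1\le m/n+n^{-1/2}\le\Delta+n^{-1/2}$, so $M\le\sqrt n$. Put $\omega=1/(S+2)$, and take $t,\eta$ from Lemma \ref{noise} with $S'=S+1$ and $t_0=\omega/4$. Let $\mu=(\delta\eta\Delta/4)^{1/2}$.

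\emph{One direction for each regularizer.} For $0\le s\le S$, the set
\[
\tfrac12\sqrt\Delta\,B+\{\theta:P_{s,D}(\theta)\le\Delta/2\}
\]
is convex and contains $0$. It is closed, being the sum of a weakly compact set and a weakly closed set. It does not contain $\theta^*$, since otherwise $r_s\le7\Delta/4<r$. Strict separation, followed by rescaling, gives $u^s\in H$ with
\[
\ip{u^s}{\theta^*}=\mu>\tfrac12\sqrt\Delta\,\|u^s\|_{G^*}+\sup\{\ip{u^s}\theta:P_{s,D}(\theta)\le\Delta/2\}.
\]
Both terms on the right are nonnegative. Hence $\|u^s\|_{G^*}\le2\mu/\sqrt\Delta\le1$ and, by homogeneity,
\begin{equation}\label{force}
\ip{u^s}\theta\ge\mu/2\quad\Longrightarrow\quad P_{s,D}(\theta)>\Delta/4 .
\end{equation}

\emph{The design.} Divide the first $D$ indices of each block into pairs. For each pair choose a unit vector that is supported on it and orthogonal to $\theta^*$. Call these vectors $e^1,\dots,e^M$. With independent random signs $\xi'_s$ and $\xi''_p$, let
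\[
v=\omega\Bigl(\sum_{s=0}^S\xi_s'u^s+D^{-1/2}\sum_{p=1}^M\xi_p''e^p\Bigr).
\]
This satisfies (A2). Define
\[
z(\theta)=\omega\Bigl(\bigl(\ip{u^s}\theta-\mu\bigr)_s,\ \bigl(D^{-1/2}\ip{e^p}\theta\bigr)_p\Bigr).
\]
Then
\begin{equation}\label{reduce}
L_n(\alpha,\theta)=\Gamma(\alpha,z(\theta)),\qquad\Err(\alpha,\theta)=K^{-1}\|\alpha-q\|_2^2+\|z(\theta)\|_2^2 .
\end{equation}

\emph{The competitor.} With $\sigma$ from Lemma \ref{noise}, put
\[
\theta^\circ=(t/\omega)\sqrt{D/n}\sum_p\sigma_pe^p .
\]
Its entries vanish for $j>D$ and are at most $\frac14\sqrt{D/n}$ in absolute value. By (\ref{calib}),
\begin{equation}\label{cheap}
P_{s,D}(\theta^\circ)\le\Delta/4\qquad(0\le s\le S).
\end{equation}
We have $z(\theta^\circ)=(\tilde z,t\sigma/\sqrt n)$ for some $\tilde z\in\mathbb R^{S+1}$. Since the $\sigma_p$ are orthogonal,
\[
E\ip{u^s}{\theta^\circ}^2\le\frac D{16n}\,m\|u^s\|_{G^*}^2\le\frac{\mu^2}4 .
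\]
Therefore $E\|\tilde z\|_2^2\le\frac52(S+1)\omega^2\mu^2\le\mu^2$. With probability at least $1-\delta$ we thus have $\|\tilde z\|_2^2\le\mu^2/\delta\le\eta M/n$.

\emph{Domination.} Work on the intersection of this event with that of Lemma \ref{noise}. Let $(\alpha,\theta)$ be any point with $\Err\le\omega^2\mu^2/4$. By (\ref{reduce}) and the lemma, $L_n(q,\theta^\circ)<L_n(\alpha,\theta)$. By (\ref{reduce}) again, $\ip{u^s}\theta\ge\mu/2$ for all $s$. Then (\ref{force}) and (\ref{cheap}) give
\[
N(\theta^\circ)<N(\theta),\qquad P_s(\theta^\circ)<P_s(\theta)\quad(1\le s\le S).
\]
So $(\alpha,\theta)$ is not a combined estimator for any $\Phi$. Since $\omega^2\mu^2/4\ge cr$, the proof is complete.
\end{proof}

\subsection{Proof of Theorem \ref{minimax}}

\begin{proof}
(a) Let $D_*$ attain $r_J(\theta^*)$. Comparison with $D=1$ shows that $D_*\le1+\sqrt n\le n$. Write $R_D=R(\hat\alpha_D,\hat\theta_D)$. By Proposition \ref{oracle} and (\ref{curv}), with probability at least $1-3\delta$ the event $\Omega_0$ holds and $R_{D_*}\le Cr_J(\theta^*)$. Condition on such a training sample.

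The variable $X_D=L_n'(\hat\alpha_D,\hat\theta_D)-L_n'(q,\theta^*)$ is an average of independent terms bounded by $5$, with mean $R_D$ and variance at most $CR_D$. Apply Bernstein's inequality with failure probability $\delta/(2D)$, and sum over powers of two. With probability at least $1-\delta$, for all $D$,
\[
|X_D-R_D|\le\frac{R_D}2+\frac{C\log(4D/\delta)}n\le\frac{R_D}2+\frac D{2n}+\frac Cn .
\]
By (\ref{valid}),
\[
\frac{R_{\hat D}}2-\frac Cn\le X_{\hat D}+\frac{\hat D}n\le X_{D_*}+\frac{D_*}n\le Cr_J(\theta^*).
\]
Now use (\ref{curv}).

(b) Put $r=r_J(\Theta)$. Choose $\theta\in\Theta$ with $r_J(\theta)\ge r/2$, and $D$ with $r/8<mD/n\le r/4$. Then $J_D(\theta)\ge mD/\sqrt n$, and we may assume $mD\ge256$. Lemma \ref{blocks} with $\kappa=D/\sqrt n$ gives $\tilde\theta$, $w$ and sets $A_1,\dots,A_M$, where $M\ge mD/32\ge8$.

Let a subscript $A_i$ denote restriction to $A_i$. Shrink $\tilde\theta$ on each $A_i$ so that $\ip{w_{A_i}}{\tilde\theta_{A_i}}=a/\sqrt n$, where $a\in(0,1]$ will be a numerical constant. Take the design $v=\sum_i\xi_iw_{A_i}$ with independent random signs, which satisfies (A2). For $\sigma\in\{0,1\}^M$ the slope $\theta^\sigma=\sum_i\sigma_i\tilde\theta_{A_i}$ lies in $\Theta$, and $\ip v{\theta^\sigma}=an^{-1/2}\sum_i\sigma_i\xi_i$.

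By the Varshamov--Gilbert bound, there are at least $2^{M/8}$ vectors $\sigma$ whose Hamming distances from $0$ and from each other are at least $M/8$. Their regression functions have squared $L^2$ distances at least $a^2M/(8n)$. The Kullback--Leibler divergence of each resulting sample law from that under $\sigma=0$ is at most $a^2M$. For small $a$, Theorem 2.5 of Tsybakov (2009) shows that every estimator has $\Err\ge a^2M/(32n)\ge cr$ with probability at least $1/2$ under one of these slopes.
\end{proof}

\subsection{Proof of Corollary \ref{sobolev}}

\begin{proof}
Let $N$ be a power of two and $\theta\in\Theta_d$. Then $J_N(\theta)\le\|\theta_{>N}\|_G\le N^{-d}$. By Cauchy--Schwarz, $\|\theta-\theta_{>N}\|_1$ is at most of order $N^{1/2-d}$, $\sqrt{\log(2N)}$ or $1$, according as $d<1/2$, $d=1/2$ or $d>1/2$. Substituting in $r_J$ and (\ref{three}), and optimizing over $N$, gives all the upper bounds.

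For the lower bounds, let $h_N\in\Theta_d$ have equal positive entries on the level $\{N+1,\dots,2N\}$ of the first block, zeros elsewhere, and Euclidean norm $(2N)^{-d}$. By (\ref{dual}), $J_D(h_N)=(2N)^{-d}$ for $D\le N$. Any $\theta$ with $\|\theta-h_N\|_G\le(2N)^{-d}/2$ has $\|\theta\|_1\ge\sqrt N(2N)^{-d}/2$. Therefore
\begin{align*}
r_J(h_N)&\gtrsim\min\{N/n,\ N^{-d}n^{-1/2}\},&r_0(h_N)&\gtrsim\min\{N/n,\ N^{-2d}\},\\
r_2(h_N)&\gtrsim\min\{N^{-2d},\ (N^{1/2-d}/n)^{2/3}\},&r_1(h_1)&\gtrsim n^{-1/2}.
\end{align*}
Take $N\asymp n^{1/(2d+2)}$ for $r_J$ and $N\asymp n^{1/(2d+1)}$ for $r_0$. For $r_2$, take $N\asymp n^{2/(4d+1)}$ if $d<1/2$ and $N=1$ if $d>1/2$.

If $d=1/2$, use for $r_2$ the slope $T^{-1/2}\sum_{a=0}^{T-1}h_{2^a}$ with $T=\lfloor\frac12\log_2n\rfloor$. It lies in $\Theta_d$, has at most $\sqrt n$ nonzero entries, and has $\ell^1$ norm $\sqrt{T/2}$. Every point within $n^{-1/4}/2$ of it has $\ell^1$ norm at least $\sqrt{T/2}-1/2$. So $r_2\gtrsim(T/n^2)^{1/3}$ at this slope.

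It remains to find one slope that is hard for all three regularizers. Each $r_s$ is monotone in the absolute values of the entries, and $r_s(\theta/3)\ge r_s(\theta)/9$. The average of the three nonnegative slopes chosen for $r_0,r_1,r_2$ therefore lies in $\Theta_d$ and satisfies all three lower bounds.
\end{proof}

\subsection{Proof of Theorem \ref{gain}}

\begin{proof}
Let $M=D$ be the largest power of two not exceeding $\sqrt n$; we may assume $D\ge\max(64,M_0)$. Take $t,\eta$ from Lemma \ref{noise} with $S'=3$ and $t_0=1/20$, and put $\mu=\sqrt{\eta D/n}\le1$. Let $g_1,g_2,g_3\in\ell^2$ be unit vectors with equal positive entries on $\{16D+1,\dots,17D\}$, on $\{1\}$ and on $\{1,\dots,16D\}$, respectively. With independent random signs, define
\begin{gather*}
\bm c_1=\tfrac14\xi_1'g_1,\qquad\bm c_2=\tfrac1{16}(\xi_1'+\mu\xi_2')g_2,\qquad\bm c_3=\tfrac12(\xi_1'+\mu\xi_3')g_3,\\
\bm c_4=D^{-1/2}(\xi_1'',\dots,\xi_D'',0,\dots),\qquad\theta^*=(g_1/8,0,0,0).
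\end{gather*}
For any $\theta$, put $a_1=\ip{g_1}{\bm b_1}/4$, $a_2=\ip{g_2}{\bm b_2}/16$ and $a_3=\ip{g_3}{\bm b_3}/2$. Then (\ref{reduce}) holds with
\[
z(\theta)=\bigl(a_1+a_2+a_3-\tfrac1{32},\ \mu a_2,\ \mu a_3,\ (\theta_{4j}/\sqrt D)_{j\le D}\bigr).
\]

(b) If $\Err\le(\mu/960)^2$, then $a_1\ge1/32-3/960$, that is, $\ip{g_1}{\bm b_1}\ge9/80$. Consequently
\[
N(\theta)>16D,\qquad\|\theta\|_G\ge9/80,\qquad\|\theta\|_1\ge9\sqrt D/80 .
\]
Let $\bm b^\circ=t\sqrt{D/n}\,\sigma$, so that $\|\bm b^\circ\|_2\le1/20$ and $\|\bm b^\circ\|_1\le\sqrt D/20$. Consider
\[
\theta^L=(0,g_2/2,0,\bm b^\circ),\qquad\theta^G=(0,0,g_3/16,\bm b^\circ).
\]
Both lie in $B$ and have resolution at most $16D$. Also $\|\theta^L\|_1\le9\sqrt D/80$ and $\|\theta^G\|_G\le9/80$. For both, $z=(\tilde z,t\sigma/\sqrt n)$ with $\|\tilde z\|_2=\mu/32$. By Lemma \ref{noise}, with intercept $q$ both have strictly smaller loss than every point with $\Err\le(\mu/960)^2$. No such point is therefore an estimator of either kind, and $\mu^2\ge c/\sqrt n$.

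(a) Let $Q(\theta)=\|\theta\|_1/\sqrt D+\|\theta\|_G$. Each block $l\le3$ contributes at least $8|a_l|$ to $Q$, and $Q(\theta^*)=8/32$. Hence
\[
Q(\theta)-Q(\theta^*)\ge-8\sqrt\Err+\|\bm b_4\|_2 .
\]
For $\lambda>0$, put $\Psi=R+\lambda\{Q-Q(\theta^*)\}$. By (\ref{curv}), on $\mathcal C\cap\{\Psi\le\lambda^2\}$ we have $\Err\le C\lambda^2$ and $\|\bm b_4\|_2\le C\lambda$, with $C$ independent of $\lambda$.

On this set, $\alpha_k-q_k+\ip v{\theta-\theta^*}$ is the inner product of $(1,\xi'_1,\xi'_2,\xi'_3,\bm c_4)$, which has norm $\sqrt5$, with a vector of norm at most $C\lambda$. Let $Z$ be the supremum over the set of the absolute deviation of $L_n(\alpha,\theta)-L_n(q,\theta^*)$ from its mean. Symmetrization and contraction give $EZ\le C\lambda/\sqrt n$. Taking $\lambda=C_2/\sqrt n$ with $C_2$ large, we get $Z<\lambda^2$ with probability at least $1-\delta$.

On this event and $\Omega_0$, the segment argument of Proposition \ref{oracle}, started at $(q,\theta^*)$, shows that every minimizer of $L_n+\lambda Q$ over $\mathbb R^K\times B$ has $\Psi\le\lambda^2$. Thus $\Err\le C/n$, with $\lambda_1=\lambda/\sqrt D$ and $\lambda_2=\lambda$.
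\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

Cai, T. T. and M. Yuan (2012). Minimax and adaptive prediction for functional linear regression. \emph{J. Amer. Statist. Assoc.} 107.

Cai, T. T., A. R. Zhang and Y. Zhou (2022). Sparse group Lasso: optimal sample complexity, convergence rate, and statistical inference. \emph{IEEE Trans. Inform. Theory} 68. arXiv:1909.09851.

Chernozhukov, V., C. Hansen and Y. Liao (2017). A lava attack on the recovery of sums of dense and sparse signals. \emph{Ann. Statist.} 45. arXiv:1502.03155.

Crambes, C., A. Kneip and P. Sarda (2009). Smoothing splines estimators for functional linear regression. \emph{Ann. Statist.} 37, 35--72.

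Giannopoulos, A. (1997). On some vector balancing problems. \emph{Studia Math.} 122.

Jalali, A., P. Ravikumar, S. Sanghavi and C. Ruan (2010). A dirty model for multi-task learning. \emph{Advances in Neural Information Processing Systems} 23.

Kato, K. (2012). Estimation in functional linear quantile regression. \emph{Ann. Statist.} 40.

Kliesch, M., S. J. Szarek and P. Jung (2019). Simultaneous structures in convex signal recovery: revisiting the convex combination of norms. arXiv:1904.07893.

Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.} 109.

Mostafaiy, B. (2026). Spectral regularization in multiple functional linear regression. arXiv:2612.20763.

Oymak, S., A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi (2015). Simultaneously structured models with application to sparse and low-rank matrices. \emph{IEEE Trans. Inform. Theory} 61. arXiv:1212.3753.

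Roche, A. (2019). Variable selection and estimation in multivariate functional linear regression via the Lasso. arXiv:1903.12414.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48.

Simon, N., J. Friedman, T. Hastie and R. Tibshirani (2013). A sparse-group lasso. \emph{J. Comput. Graph. Statist.} 22.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

van de Geer, S. (2008). High-dimensional generalized linear models and the Lasso. \emph{Ann. Statist.} 36.

van de Geer, S. and J. Lederer (2013). The Lasso, correlated design, and improved oracle inequalities. \emph{IMS Collections} 9. arXiv:1107.0189.

Yu, D., L. Zhang, I. Mizera, B. Jiang and L. Kong (2017). Sparse wavelet estimation in quantile regression with multiple functional predictors. arXiv:1706.02353.

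Zhang, Y., M. J. Wainwright and M. I. Jordan (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.} 11.

Zou, H. and M. Yuan (2008). Composite quantile regression and the oracle model selection theory. \emph{Ann. Statist.} 36.
\par}

\end{document}
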